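# The Limits of Beating Monte Carlo Integration: a Study of Real and Complex Smoothing Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

An integral can be estimated from $n$ i.i.d. points of unknown density by dividing each value of the integrand by a leave-one-out kernel density estimate. Clémençon and Portier [5] proved that this beats the Monte Carlo rate $n^{-1/2}$, uniformly over classes of VC type, when the density is bounded below on the domain and both density and integrands are $\beta$-Hölder with $\beta>d$. We determine how far this condition can be relaxed by rules whose weights are nonnegative with high probability. With real kernels the best rate is $n^{-2\beta/(2\beta+d)}$, so the threshold is $d/2$. The lower bound covers every deterministic integrable kernel, even one that varies with $n$ and with location. We then construct complex kernels whose powers $K^2,K^3,\dots$ all integrate to zero. With them, the real part of the same estimator has positive weights with high probability, and error $O(n^{-4\beta/(4\beta+d)})$ for $\beta>d/4$. This rate is optimal for fixed, bounded, even, compactly supported kernels and bandwidths in the polynomial range. Finally, no nonnegative weights of any kind beat Monte Carlo when $\beta\le d/4$.

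## 1 INTRODUCTION

Random sampling has long been a standard way to compute integrals, with an error of order $n^{-1/2}$ in every dimension. Smoothness allows faster rates. When the sampling law is known, control variates reach $n^{-1/2-\beta/d}$ for $\beta$-Hölder integrands, see *e.g.* [12] for $\beta\le1$. When it is unknown, integrating a local polynomial fit gives $n^{-\beta/d}$ [10, 11], which improves on Monte Carlo for $\beta>d/2$.

A simpler method for an unknown law was proposed by Delyon and Portier [6], and extended to Markov chains in [1]. It is importance sampling with the density replaced by a leave-one-out kernel estimate. The bounds of [6] beat Monte Carlo when the smoothness of the density exceeds $d$, or $3d/4$ after an explicit bias correction. Clémençon and Portier [5] obtained the nonasymptotic bound $h^\beta+|\log h|/(nh^d)$ for bandwidth $h$, uniformly over a class of integrands. Their bound also needs $\beta>d$.

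This paper asks what the best choice of kernel can achieve. The answer depends on whether the kernel must be real. The table summarizes the results, and the lower bounds concern rules whose weights are nonnegative with high probability.

| Rule | Error | Beats Monte Carlo |
|---|---|---|
| Bound of [5] | $O((\log n/n)^{\beta/(\beta+d)})$ | if $\beta>d$ |
| Best real kernel | $\asymp n^{-2\beta/(2\beta+d)}$ | iff $\beta>d/2$ |
| Best fixed complex kernel, bandwidth as in (2) | $\asymp n^{-4\beta/(4\beta+d)}$ for $\beta>d/4$ | iff $\beta>d/4$ |
| Best nonnegative weights | $\gtrsim n^{-2\beta/d}$ for $\beta<d/2$ | iff $\beta>d/4$ |

The obstacle for real kernels is the convexity of $x\mapsto1/x$, which turns the noise of the density estimate into bias. We prove that it cannot be avoided by comparing the estimator on a sample and on a randomly thinned copy. The argument is conditional on the sample and treats the kernel as an arbitrary matrix. In the complex plane $1/z$ is harmonic, and a suitable phase makes the noise nearly harmless. The resulting rate is faster than both $n^{-1/2}$ and $n^{-\beta/d}$ when $d/4<\beta<3d/4$.

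Several ingredients have precedents. The nonlinearity bias is usually removed by subtracting an estimate of it [6] or by combining bandwidths [4]. Cancelling it with imaginary noise is an idea of Stefanski [16] for Gaussian observations; here the kernel itself produces that noise. Bias bounds of order $h^{2\beta}$ are familiar from [7, 13]. The exponent $4\beta/(4\beta+d)$, and lower bounds built from many small correlated perturbations, come from functional estimation [2, 3, 15]. Those lower bounds concern other functionals or noisy responses, whereas here the integrand is observed exactly. The closest analogue of our real-kernel bound that we know is [9, Theorem 3], on plug-in entropy estimation with a fixed nonnegative kernel.

Section 2 describes the model and constructs the complex kernels. Section 3 states and proves the bounds. Section 4 applies them to covariate shift, and Section 5 concludes.

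## 2 BACKGROUND

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $\mathbb R^d$, and let $D=[0,1]^d$. Write $\lfloor\beta\rfloor$ for the largest integer strictly below $\beta>0$. The norm $\|u\|_{\mathcal H}$ is the least number that bounds the derivatives of $u$ of orders $0,\dots,\lfloor\beta\rfloor$ and the $(\beta-\lfloor\beta\rfloor)$-Hölder constants of those of order $\lfloor\beta\rfloor$. We set $K_h=h^{-d}K(\cdot/h)$ and $\widehat K(\xi)=\int K(x)e^{-\mathrm i\xi\cdot x}dx$. The positive constants $c,C$ may change from line to line.

We use three classical inequalities. In the first two, $p\ge2$.

**(R)** For independent centered $V_j$, Rosenthal's inequality [8, Chapter 2] states that
$$\Big\|\sum V_j\Big\|_p\le C_p\Big\{\Big(\sum\mathbb E|V_j|^2\Big)^{1/2}+\Big(\sum\mathbb E|V_j|^p\Big)^{1/p}\Big\}.$$

**(B)** Let $T$ be a symmetric function of the sample, and $T'$ its value when $X_1$ is replaced by an independent copy $X_1'$. Then $\|T-\mathbb ET\|_p\le C_p\sqrt n\,\|T-T'\|_p$. This follows from Burkholder's inequality [8, Chapter 2], since each increment of the Doob martingale has norm at most $\|T-T'\|_p$.

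**(H)** Let $P$ be a real polynomial of degree at most 4 in independent signs whose means lie in $[-1/2,1/2]$. Then $\|P\|_4\le C\|P\|_2$ [14, Chapter 10]. By the Paley–Zygmund and Hölder inequalities, $\mathbb P(|P|\ge\|P\|_2/2)\ge c$, and a centered $P$ satisfies $\mathbb EP_+\ge c\|P\|_2$ and $\mathbb P(P\ge0)\ge c$. These constants are absolute.

### 2.1 Integral Approximation by Reweighting

Fix $\beta,L,\lambda>0$. Following [5], we consider the densities and integrands
$$\mathcal F=\{f\text{ a probability density}:\ \|f\|_{\mathcal H}\le L,\ f\ge\lambda\text{ on }D\},$$
$$\Phi_f=\{gf:\ g\text{ real},\ \|g\|_{\mathcal H}\le L,\ \operatorname{supp}g\subset D\}.$$

A *rule* estimates $\mathcal I(\varphi)=\int\varphi$ by $\sum_{i:X_i\in D}w_i\varphi(X_i)$, where the weights $w_i$ are Borel functions of $(X_1,\dots,X_n)$. It is *$(\Delta,\delta)$-accurate* if, for every $f\in\mathcal F$ and $\varphi\in\Phi_f$, the following holds with probability at least $1-\delta$: the weights of the points in $D$ are well defined and nonnegative, and the error is at most $\Delta$. A sequence of rules *beats Monte Carlo* if, for every $\delta>0$, it is eventually $(\Delta_n,\delta)$-accurate with $\Delta_n=o(n^{-1/2})$.

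Accuracy involves one integrand at a time, so our lower bounds do not rely on the size of a class of integrands.

### 2.2 A Complex Kernel Alternative

A *kernel* is a bounded, even, compactly supported Borel function $K:\mathbb R^d\to\mathbb C$ with $\int K=1$. It defines the rule
$$\widetilde{\mathcal I}_n(\varphi)=\operatorname{Re}\frac1n\sum_{i:X_i\in D}\frac{\varphi(X_i)}{\hat f_{n,i}(X_i)},\qquad \hat f_{n,i}(x)=\frac1{n-1}\sum_{j\ne i}K_h(x-X_j).\tag{1}$$
For real $K$ this is the estimator of [5, 6].

The kernel has *order $\ell$* if $\int Kp=p(0)$ for all polynomials $p$ of degree at most $\ell$. It is a *null-power kernel of order $\ell$* if, in addition,
$$\int K(x)^sp(x)\,dx=0\quad\text{for all such }p\text{ and all integers }s\ge2.$$
No real kernel has this property, since $\int K^2>0$.

**Proposition 1.** (Existence) *Null-power kernels of every order exist in every dimension.*

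*Proof.* Let $\theta:[0,1]\to[0,2\pi]$ solve Kepler's equation $\theta+\sin\theta=2\pi t$. Set $\Theta(t)=2e^{\mathrm i\theta(t)}$, extended with period 1. For $s\ge1$,
$$\int_0^1\Theta^s=\frac{2^s}{2\pi}\int_0^{2\pi}e^{\mathrm is\theta}(1+\cos\theta)\,d\theta=\mathbb I\{s=1\}.$$

Suppose $d\ge2$. Take a real radial kernel $K_0$ of order $\ell$, for instance a suitable polynomial in $|x|^2$ on the unit ball. Let $N>\ell$ be even, let $\phi(x)$ be the polar angle of $(x_1,x_2)$, and put
$$K(x)=K_0(x)\,\Theta\big(N\phi(x)/2\pi\big).$$
This function is even. As a function of $\phi$, a polynomial $p$ of degree at most $\ell$ has frequencies in $[-\ell,\ell]$, whereas $\Theta^s(N\phi/2\pi)$ has frequencies in $N\mathbb Z$. Integrating first in $\phi$ gives $\int K^sp=\mathbb I\{s=1\}\int K_0p$, as required.

Suppose $d=1$. By the inverse function theorem, whose Jacobian here is a Vandermonde matrix, there are smooth functions $x_1(t),\dots,x_{\ell+1}(t)$ with $x_j(0)=j$ and
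$$\sum_jx_j(t)^{r+1}=\sum_j\big(j^{r+1}+(r+1)tj^r\big),\qquad0\le r\le\ell.$$
Differentiating gives $\sum_jp(x_j(t))x_j'(t)=\sum_jp(j)$ for $\deg p\le\ell$, and in particular $x_j'(0)=1$. For small $t_0$, each $x_j$ therefore maps $[0,t_0]$ increasingly into $[j,j+1)$. Define $K_1(x_j(t))=\Theta(t/t_0)/t_0$ on these images and $K_1=0$ elsewhere. A change of variables gives $\int K_1^sp=\mathbb I\{s=1\}\sum_jp(j)$.

The map $p\mapsto\sum_jp(\cdot+j)$ is a bijection on polynomials of degree at most $\ell$. By Lagrange interpolation, some combination $K_2=\sum_{r=0}^\ell c_rK_1(\cdot-r(\ell+1))$ satisfies $\int K_2p=p(0)$ for all of them. Its terms have disjoint supports in $(0,\infty)$, so $K(x)=(K_2(x)+K_2(-x))/2$ is a null-power kernel. □

**Remark 1.** (On computation) If $\hat f_{n,i}(X_i)=A_i+\mathrm iB_i$, the weight of $X_i$ is $A_i/(n(A_i^2+B_i^2))$. A complex kernel thus costs two real kernel sums. For $d=\ell=1$ one may take simply $K(x)=e^{\mathrm i\theta(|x|)}\mathbb I\{|x|\le1\}$.

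## 3 UPPER AND LOWER BOUNDS

For a fixed kernel we consider bandwidths in the polynomial range
$$n^{\gamma-1}\le h^d\le n^{-\gamma},\tag{2}$$
where $\gamma\in(0,1/2]$ is arbitrary but fixed. The upper bounds use the first assumption below, and the lower bounds use the second.

**A₁** The class $\Phi\subset\Phi_f$ is countable and, for $0<t<1$, is covered by at most $(A/t)^v$ balls of radius $t$ in $L_2(D)$.

**A₂** There is a compactly supported $C^\infty$ density $f_0$ with $\|f_0\|_{\mathcal H}\le L/2$ that equals a constant $\lambda_0\ge4\lambda$ on $D$.

The covering bound in A₁ follows from the VC-type condition of [5]. Assumption A₂ ensures that the model is not degenerate. It holds for every $L$ once $\lambda$ is small enough, as one sees by dilating a smooth density that is constant near the origin.

**Theorem 1.** (Rate bounds) *Let $K$ be a kernel of order $\ell>2\beta-1$, and let $\delta\in(0,1)$. There are $C,n_0$, depending only on $\delta,\gamma,K,\beta,L,\lambda,A,v$, such that the following holds for all $n\ge n_0$, $h$ satisfying (2), $f\in\mathcal F$ and $\Phi$ satisfying A₁. With probability at least $1-\delta$, all weights in (1) are positive and*
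$$\sup_{\varphi\in\Phi}|\widetilde{\mathcal I}_n(\varphi)-\mathcal I(\varphi)|\le C\Big(h^{2\beta}+\frac1{nh^d}\Big).$$
*If $K$ is a null-power kernel of order $\ell$, the right-hand side can be replaced by $Cr_n$, where*
$$r_n=h^{2\beta}+\frac1{nh^{d/2}}.$$

With $h=n^{-1/(2\beta+d)}$, the first bound is of order $n^{-2\beta/(2\beta+d)}$. For $\beta>d/4$, the choice $h=n^{-2/(4\beta+d)}$ satisfies (2) for some $\gamma$ and gives $r_n=2n^{-4\beta/(4\beta+d)}=o(n^{-1/2})$. For $\beta\le d/4$, the smallest bandwidth in (2) gives $r_n\le2n^{-2\beta(1-\gamma)/d}$. The next three theorems match these three rates, the last one in the limit $\gamma\to0$.

**Theorem 2.** (All real kernels) *Assume A₂. There are an absolute constant $\delta_0>0$ and constants $c,n_0$, depending only on the model, with the following property. Let $n\ge n_0$, and let $\mathcal K:\mathbb R^d\times\mathbb R^d\to\mathbb R$ be any Borel function with $\int|\mathcal K(x,y)|dy<\infty$ for all $x\in D$. If the rule*
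$$w_i=\Big(\sum_{j\ne i}\mathcal K(X_i,X_j)\Big)^{-1}$$
*is $(\Delta,\delta_0)$-accurate, then $\Delta\ge cn^{-2\beta/(2\beta+d)}$.*

**Theorem 3.** (Complex kernels) *Assume A₂. For every kernel $K$ and every $\gamma$ there are $c,\delta_1,n_0>0$ with the following property. If $n\ge n_0$, $h$ satisfies (2) and the rule (1) is $(\Delta,\delta_1)$-accurate, then $\Delta\ge cr_n\ge cn^{-4\beta/(4\beta+d)}$.*

**Theorem 4.** (All nonnegative weights) *Assume A₂ and $\beta<d/2$. There are an absolute constant $\delta_0>0$ and constants $c,n_0$, depending only on the model, such that for $n\ge n_0$ every $(\Delta,\delta_0)$-accurate rule has $\Delta\ge cn^{-2\beta/d}$.*

**Remark 2.** (On the scope of the lower bounds) In Theorem 2, $\mathcal K$ may depend on $n$, change sign, be unbounded, mix bandwidths and vary with location. It may not be selected from the data. The sign condition bears only on the estimated densities at the sample points in $D$. Theorem 4 allows arbitrary dependence on the sample. It therefore covers data-driven bandwidths, trimming, and the use of any other positive density estimate in (1).

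### 3.1 Proof of Theorem 1

**Decomposition.** The order of $K$ is not used before Lemma 2. Put $m=nh^d$, $f_h=K_h*f$, and $\rho=f/f_h$ on $D$. As $n\to\infty$, $\rho\to1$ uniformly. For $x\in D$ let $Y_j(x)=1-K_h(x-X_j)/f_h(x)$, and set
$$U_i=\frac1{n-1}\sum_{j\ne i}Y_j(X_i)\ \text{ if }X_i\in D,\qquad U_i=0\ \text{ otherwise}.$$
For $\varphi=gf$, let $G=g\rho$, extended by zero outside $D$. The $i$-th ratio in (1) equals $G(X_i)/(1-U_i)$. We expand it as in [6], but to the higher order $J=\lceil2/\gamma\rceil$:
$$Z_k(g)=\frac1n\sum_iG(X_i)U_i^k,\qquad Z=\sum_{k=0}^{J-1}Z_k.$$

The $Y_j(x)$ are centered, and $\mathbb E|Y_j(x)|^p\le Ch^{-d(p-1)}$. Hence (R) gives $\|U_i\|_p\le C_pm^{-1/2}$. The same bound holds conditionally on $X_i$ and on a bounded number of other points, since each of those contributes $O(1/m)$.

As $m^{-J}\le n^{-2}$, Markov's inequality with $p=2J$ gives
$$\mathbb P\big(\max_i|U_i|>\eta\big)\le C_\eta/n\qquad(\eta>0).\tag{3}$$
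When $\max_i|U_i|\le1/10$ and $n$ is large, each $\rho(X_i)/(1-U_i)$ has positive real part, so the weights are positive. On the same event,
$$\sup_{\varphi\in\Phi_f}|\widetilde{\mathcal I}_n(\varphi)-\operatorname{Re}Z(g)|\le R_n:=\frac Cn\sum_i|U_i|^J,\qquad\mathbb ER_n\le\frac Cn.\tag{4}$$

**Fluctuations.** Note that $(nm)^{-1/2}=1/(nh^{d/2})$.

**Lemma 1.** *Let $g$ be bounded and supported in $D$, and let $p\ge2$. For $2\le k<J$,*
$$\|Z_k-\mathbb EZ_k\|_p\le C\|g\|_\infty n^{-1/2}m^{-(k-1)/2}.$$
*Moreover, with $\Psi_g=G-K_h*(G\rho)$,*
$$Z-\mathbb EZ=\frac1n\sum_i\big(\Psi_g(X_i)-\mathbb E\Psi_g(X_i)\big)+W,\qquad\|W\|_p\le C\|g\|_\infty(nm)^{-1/2}.$$

*Proof.* We may assume $\|g\|_\infty=1$. Replace $X_1$ by $X_1'$. For $i\ge2$ we have $|U_i-U_i'|\le CI_i/m$, where $I_i$ indicates that $X_i$ lies within $Ch$ of $X_1$ or $X_1'$. With $V_i=(|U_i|+|U_i'|)^{k-1}$,
$$n|Z_k-Z_k'|\le C\Big(|U_1|^k+|U_1'|^k+\frac1m\sum_{i\ge2}I_iV_i\Big).$$
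Let $N=\sum_iI_i$. Given $X_1,X_1',X_i$, every $L_q$ norm of $N$ is $O(m)$, and every $L_q$ norm of $V_i$ is $O(m^{-(k-1)/2})$. Also $\mathbb EI_i\le Ch^d$. The Hölder and Cauchy–Schwarz inequalities yield
$$\mathbb E\Big(\sum_iI_iV_i\Big)^p\le\sum_i\mathbb E\big[I_iN^{p-1}V_i^p\big]\le Cm^pm^{-p(k-1)/2}.$$
The first claim follows from (B).

Next, $Z_0+Z_1$ is a $U$-statistic with kernel $G(x)(2-K_h(x-y)/f_h(x))$. Its two projections are $G(x)$ and, up to a constant, $-K_h*(G\rho)(y)$. Together they give the linear term. The degenerate part of the kernel is bounded by $C(1+|K_h(x-y)|)$. By (B), and by (R) applied conditionally on $X_1$, the degenerate part of the statistic has norm at most $C\sqrt n\,n^{-2}(nh^{-d})^{1/2}=C(nm)^{-1/2}$. Adding the terms $k\ge2$ proves the second claim. □

**Bias.** We have $\mathbb EZ_k=\int_D\varphi\rho M_k$, where $M_k(x)=\mathbb E[U_1^k\mid X_1=x]$. In particular $M_0=1$ and $M_1=0$. For $k\ge2$, expanding the power gives
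$$M_k=\sum_\pi c_{n,\pi}\prod_{B\in\pi}\mu_{|B|},\qquad\mu_r(x)=\frac{\mathbb EY_2(x)^r}{(n-1)^{r-1}}.\tag{5}$$
The sum runs over partitions $\pi$ of $\{1,\dots,k\}$ without singletons, and the constants $c_{n,\pi}$ lie in $[0,1]$. By the binomial formula,
$$\mu_r=\frac{1-r}{(n-1)^{r-1}}+\sum_{s=2}^r\frac{(-1)^s\binom rs}{(n-1)^{r-1}h^{d(s-1)}}\cdot\frac{(K^s)_h*f}{f_h^s}.\tag{6}$$
The first term is $O(1/n)$, and each coefficient in the sum is $O(1/m)$.

The following estimate is of a known type [7, 13].

**Lemma 2.** *Let $\nu$ be a compactly supported complex measure that annihilates polynomials of degree at most $\ell$, where $\ell>2\beta-1$. Write $\nu_h*u(x)=\int u(x-hy)\nu(dy)$. If $\|u\|_{\mathcal H},\|\tilde u\|_{\mathcal H}\le1$ and $\operatorname{supp}\tilde u\subset D$, then for $h\le1$,*
$$\|\nu_h*u\|_\infty\le Ch^\beta,\qquad\Big|\int\tilde u\,(\nu_h*u)\Big|\le Ch^{2\beta}.$$

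*Proof.* The first bound follows from Taylor's formula. For the second, a fixed cutoff lets us assume that $u$ has compact support. An increment of $\partial_r^{\lfloor\beta\rfloor}u$ of step $2^{-j}$ in direction $r$ has $L_2$ norm at most $C2^{-j(\beta-\lfloor\beta\rfloor)}$. Plancherel's identity then bounds the integral of $|\widehat u|^2$ over $\{2^{j-1}<|\xi_r|\le2^j\}$ by $C2^{-2j\beta}$. The same holds for $\tilde u$.

Also $|\widehat\nu(h\xi)|\le C\min(1,|h\xi|^{\ell+1})$. Applying Cauchy–Schwarz on dyadic shells bounds the integral by
$$C\sum_{j\ge0}\min\{1,(2^jh)^{\ell+1}\}\,2^{-2j\beta}\le Ch^{2\beta}.\qquad\square$$

Let $K$ now have order $\ell$. Taking for $\nu$ the Dirac mass at $0$ minus $K(y)dy$, we get $\rho=1+O(h^\beta)$ and
$$\mathbb EZ_0-\mathcal I(\varphi)=\int g\rho\,(f-f_h)=\int g\,(f-f_h)+O(h^{2\beta})=O(h^{2\beta}).$$
By (5) and (6), $\mathbb EZ_k=O(1/m)$ for $k\ge2$. Hence $\mathbb EZ-\mathcal I(\varphi)=O(h^{2\beta}+1/m)$.

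If $K$ is a null-power kernel, Lemma 2 also applies to $\nu=K^s(y)dy$ for each $s\ge2$. Then $\mu_r=O(h^\beta+1/n)$, so partitions with at least two blocks contribute $O(h^{2\beta}+1/n)$. For the partition with one block, note that $\varphi\rho f_h^{-s}=gf^{1-s}+O(h^\beta)$. The function $gf^{1-s}$ has bounded Hölder norm, because $f\ge\lambda$ on $D$. Both parts of Lemma 2 then give $\int\varphi\rho f_h^{-s}\,((K^s)_h*f)=O(h^{2\beta})$. Hence $\mathbb EZ-\mathcal I(\varphi)=O(h^{2\beta}+1/n)$.

**Uniformity over the class.** Let $u$ be supported in $D$, with $\|u\|_{\mathcal H}\le2L$, and put $\alpha=\min(1,d/(4\beta))$. Since $\Psi_u=u-K_h*u+O(h^\beta)$,
$$\|\Psi_u\|_\infty\le C\min(h^\beta,\|u\|_\infty)\le Ch^{\beta-d/4}\|u\|_\infty^\alpha.$$
The quantity $h^{\beta-d/4}n^{-1/2}$ is the geometric mean of the two terms of $r_n$. Lemma 1 and (R) therefore give
$$\|Z(u)-\mathbb EZ(u)\|_p\le C_pr_n\|u\|_\infty^\alpha.$$

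If $\|u\|_\infty=t$, then $|u|\ge t/2$ on a ball of radius $ct^{1/\min(\beta,1)}$. So $\|uf\|_{L_2(D)}$ is at least a constant times a fixed power of $t$. By A₁, the class $\{\varphi/f:\varphi\in\Phi\}$ contains $2^{-j}$-nets for the supremum norm of size at most $C2^{jv'}$, for some $v'$. The map $Z-\mathbb EZ$ is linear and continuous for this norm. Chaining along the nets with $p>2v'/\alpha$ gives
$$\Big\|\sup_{\varphi\in\Phi}|Z(g)-\mathbb EZ(g)|\Big\|_p\le Cr_n\sum_{j\ge0}2^{2jv'/p-j\alpha}\le Cr_n.$$
Combining this with the two bias bounds, (3), (4) and Markov's inequality proves the theorem. □

### 3.2 Proof of Theorem 2

The three lower bounds share the following setup. Fix a nonzero smooth $\chi\ge0$, supported in the interior of $D$, with $\|\chi/\lambda_0\|_{\mathcal H}\le L/2$. We use perturbations $a\zeta$, where $a=\kappa h^\beta$ and the derivatives of $\zeta$ of each order $j\ge0$ are $O(h^{-j})$. The Hölder norms of $a\zeta$ and $(1+a\zeta)^{-1}-1$ are then $O(\kappa)$. Consequently, for a small fixed $\kappa$ and large $n$, we have $a\le1/2$, and all the densities and integrands below belong to the model. We may also assume $\Delta\le\mathcal I(\chi)/4$.

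**Two coupled samples.** Take $h=n^{-1/(2\beta+d)}$. Let $\psi$ be smooth, with values in $[0,1]$, support in $(0,1)^d$ and $\int\psi^2\ge3/4$. Draw independently a uniform $\tau\in[0,1)^d$, uniform signs $(\sigma_z)_{z\in\mathbb Z^d}$, and a sample $X=(X_1,\dots,X_n)$ from $f_0$. Set
$$\zeta(x)=\sum_z\sigma_z\psi(x/h-\tau-z),\qquad\varphi=\chi(1+a\zeta).$$

Let $z(i)$ index the cell $h(\tau+z+[0,1)^d)$ that contains $X_i$, and put $b_i=a|\zeta(X_i)|$. Given $(X,\tau)$, draw independent signs $\eta_i$ with means $b_i$, independently of $\sigma$. Put $\epsilon_i=\sigma_{z(i)}\eta_i$.

Form a second sample by keeping $X_i$ when $\epsilon_i=1$ and moving it to $X_i+y$ otherwise, where $y$ is a large vector. Given $(\tau,\sigma)$, this sample is i.i.d. with density
$$f^y(x)=\tfrac12[f_0(1+a\zeta)](x)+\tfrac12[f_0(1-a\zeta)](x-y).$$
We have $f^y\in\mathcal F$ and $\varphi\in\Phi_{f_0}\cap\Phi_{f^y}$, because $\varphi/f^y=2\chi/\lambda_0$ on $D$. So a $(\Delta,\delta_0)$-accurate rule succeeds on both samples with probability at least $1-2\delta_0$.

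Let $\mathcal A=\{i:\chi(X_i)>0\}$. For $i\in\mathcal A$, define
$$S_i=\sum_{j\ne i}\mathcal K(X_i,X_j),\qquad S_i'=\sum_{j\ne i:\ \epsilon_j=1}\mathcal K(X_i,X_j).$$
Let $|y|\to\infty$ with $n$ fixed. Since $\mathcal K(x,\cdot)$ is integrable, $\mathcal K(X_i,X_j+y)\mathbb I\{X_i\in D\}\to0$ in probability for $j\ne i$, hence almost surely along a sequence of values of $y$. Let $\mathcal E$ be the event that both runs succeed for infinitely many terms of this sequence. By Fatou's lemma, $\mathbb P(\mathcal E)\ge1-2\delta_0$.

In a successful run, each term of the estimate is nonnegative and at most $\mathcal I(\varphi)+\Delta$. The denominators of the terms with $\varphi(X_i)>0$ therefore cannot tend to zero. So on $\mathcal E$ all denominators in
$$T=\sum_{i\in\mathcal A}\frac{\varphi(X_i)}{S_i},\qquad T'=\sum_{i\in\mathcal A:\ \epsilon_i=1}\frac{\varphi(X_i)}{S_i'}$$
are positive, and both sums are within $\Delta$ of $\mathcal I(\varphi)$.

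Put $q_i=\chi(X_i)/S_i$. From now on, sums over $i$ run over $\mathcal A$. On $\mathcal E$ we have $\frac32\sum q_i\ge T\ge\mathcal I(\chi)/4$. Thus $\mathcal E$ is contained in
$$\mathcal G_0=\Big\{S_i>0\text{ for all }i\in\mathcal A,\ \sum q_i\ge\mathcal I(\chi)/6\Big\},$$
an event that depends only on $X$.

Let $\mathcal G$ be the event that $\mathcal G_0$ holds, that $\sum q_ib_i^2\ge\frac12a^2\sum q_i$, and that no cell contains more than $Lnh^d$ points. Given $X$, each $b_i^2$ lies in $[0,a^2]$ and has mean at least $3a^2/4$. On $\mathcal G_0$, the second condition therefore has conditional probability at least $1/2$. The third has probability tending to one, by Chernoff's bound and a union bound. For small $\delta_0$ and large $n$, we obtain $\mathbb P(\mathcal G)\ge1/4$.

**Convexity.** On $\mathcal G_0$, put $P_{ij}=\mathcal K(X_i,X_j)/S_i$ and $u_i=\sum_{j\ne i}P_{ij}\epsilon_j$, so that $S_i'=S_i(1+u_i)/2$. For $u>-1$,
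$$\frac1{1+u}\ge1-u+\omega(u),\qquad\omega(u)=\frac{u^2}{1+|u|}.$$
Hence, on $\mathcal E$,
$$2\Delta\ge T'-T\ge Q:=\Lambda+\Gamma,\tag{7}$$
where
$$\Lambda=\sum q_i(1+\sigma_{z(i)}b_i)\big(\epsilon_i-(1+\epsilon_i)u_i\big),\qquad\Gamma=\sum q_i(1+\sigma_{z(i)}b_i)(1+\epsilon_i)\,\omega(u_i).$$

**The conditional mean.** In this step and the next, we condition on $(X,\tau)\in\mathcal G$. Then $u_i$ and $\Lambda$ are polynomials of degree at most 4 in the independent signs $\sigma_z,\eta_j$, so (H) applies to them.

Put $t_i=\|u_i\|_2$ and $V=\sum q_i\omega(t_i)$. Since $\omega(u)$ is within a factor 2 of $\min(u^2,|u|)$, (H) gives
$$\mathbb E\omega(u_i)\ge c\,\omega(t_i),\qquad\|\omega(u_i)\|_2\le\min(\|u_i\|_4^2,\|u_i\|_2)\le C\omega(t_i).$$
Given $\sigma$, the sign $\epsilon_i$ is independent of $u_i$ and has mean $\sigma_{z(i)}b_i$. This is where leaving one point out matters. It follows that
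$$\mathbb E\Gamma\ge c_1V,\qquad\|\Gamma\|_2\le CV,$$
with absolute constants.

The same independence shows that, for $j\ne i$,
$$\mathbb E\big[(1+\sigma_{z(i)}b_i)(1+\epsilon_i)\epsilon_j\big]=\mathbb E\big[(1+\sigma_{z(i)}b_i)^2\sigma_{z(j)}b_j\big]=2b_ib_j\,\mathbb I\{z(i)=z(j)\}.$$
Therefore
$$\mathbb E\Lambda=\sum q_i(b_i^2-2b_is_i),\qquad s_i=\sum_{j\ne i:\ z(j)=z(i)}P_{ij}b_j.$$

Now $t_i^2\ge\mathbb E\operatorname{Var}(u_i\mid\sigma)\ge\frac34\sum_{j\ne i}P_{ij}^2$, and $a^2Lnh^d=\kappa^2L$. By Cauchy–Schwarz, $|s_i|\le\vartheta t_i$ with $\vartheta=2\kappa\sqrt L$. Treating $t_i\le1$ and $t_i>1$ separately, we find
$$2b_i|s_i|\le\vartheta\big(b_i^2+2\omega(t_i)\big).$$
Choose $\kappa$ so that $\vartheta\le\min(1/2,c_1/4)$. Then
$$\mu:=\mathbb EQ\ge\tfrac12\sum q_ib_i^2+\tfrac12c_1V\ge a^2\mathcal I(\chi)/24.\tag{8}$$

**From mean to probability.** Let $\Lambda_0=\Lambda-\mathbb E\Lambda$. By (8),
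$$\|Q-\Lambda_0\|_2\le\mu+\|\Gamma\|_2\le C\mu\le C\,\mathbb EQ_+.$$
By (H), $c\|\Lambda_0\|_2\le\mathbb E(\Lambda_0)_+\le\mathbb EQ_++\|Q-\Lambda_0\|_2$. Hence $\|Q\|_2\le C\,\mathbb EQ_+$. The Paley–Zygmund inequality for $Q_+$ gives $\mathbb P(Q\ge\mu/2)\ge c_2$, where $c_2$ is absolute.

**End of the proof.** Unconditionally, the event $\mathcal G\cap\{Q\ge a^2\mathcal I(\chi)/48\}$ has probability at least $c_2/4$. It meets $\mathcal E$ if $\delta_0<c_2/8$. Then (7) gives
$$\Delta\ge\frac{\kappa^2\mathcal I(\chi)}{96}\,n^{-2\beta/(2\beta+d)}.\qquad\square$$

### 3.3 Proof of Theorem 3

We use the notation of Section 3.1 and put $T=\operatorname{Re}Z(g)-\mathcal I(\varphi)$. Let $S$ be the real part of the linear term in Lemma 1. It is an average of bounded centered i.i.d. variables, so $\|S\|_4\le C(\|S\|_2+1/n)$. Lemma 1 then gives
$$\|T\|_4\le C\big(\|T\|_2+(nm)^{-1/2}\big).$$

It suffices to find a pair $(f,\varphi)$ with $\|T\|_2\ge cr_n$. Indeed, the Paley–Zygmund inequality then gives $\mathbb P(|T|\ge cr_n)\ge c$. This transfers to the error of (1) by (3) and (4), since $1/n=o(r_n)$. We give one pair for each term of $r_n$. Both use the fact that $\operatorname{Re}\widehat K$ is continuous, equals 1 at the origin and vanishes at infinity.

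**Variance.** Take $f=f_0$ and $\varphi=\chi$. The functions
$$e_\xi(x)=\lambda_0^{-1/2}e^{\mathrm i\xi\cdot x}\,\mathbb I\{x\in D\},\qquad\xi\in2\pi\mathbb Z^d\setminus\{0\},$$
are centered and orthonormal under $f_0$. For small $h$ and $x\in\operatorname{supp}\chi$, we have $\rho(x)=1$ and $\mathbb E[Y_j(x)e_\xi(X_j)]=-\widehat K(h\xi)e_\xi(x)$.

Let $\Pi_\xi=e_\xi(X_1)e_{-\xi}(X_2)$. Then $\mathbb E[Z_0\Pi_\xi]=0$, and
$$\mathbb E[Z_1\Pi_\xi]=-\frac{2\widehat K(h\xi)}{n(n-1)}\int g,\qquad\mathbb E[Z_2\Pi_\xi]=\frac{2(n-2)\widehat K(h\xi)^2\int g+O(h^{-d})}{n(n-1)^2}.$$
In the last formula, the main term comes from the products $g(X_i)Y_1(X_i)Y_2(X_i)$ with $i\ge3$. The remainder comes from $g(X_1)Y_2(X_1)^2$ and $g(X_2)Y_1(X_2)^2$. All other products contribute zero.

Since $\widehat K$ is even and $\overline{\Pi_\xi}=\Pi_{-\xi}$, we obtain, uniformly in $\xi$,
$$\mathbb E\big[\operatorname{Re}(Z_0+Z_1+Z_2)\,\Pi_\xi\big]=\frac2{n^2}\Big(\operatorname{Re}(\widehat K^2-\widehat K)(h\xi)\int g+o(1)\Big).$$
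On the nonempty open set $\{1/4<\operatorname{Re}\widehat K<3/4\}$ we have $\operatorname{Re}(\widehat K^2-\widehat K)\le-3/16$. This set contains $h\xi$ for at least $ch^{-d}$ values of $\xi$.

Apply Bessel's inequality to the centered orthonormal family $e_\xi(X_i)e_{-\xi}(X_j)$, $i<j$. It gives
$$\operatorname{Var}\operatorname{Re}(Z_0+Z_1+Z_2)\ge cn^2h^{-d}n^{-4}=c/(nm).$$
By Lemma 1, the terms $k\ge3$ have standard deviation $o((nm)^{-1/2})$. Hence $\|T\|_2\ge c(nm)^{-1/2}$.

**Bias.** Choose $\xi_0$ with $\operatorname{Re}\widehat K(\xi_0)=1/2$, and let $\zeta(x)=\cos(\xi_0\cdot x/h)$. Take $f$ proportional to $f_0(1+a\zeta)$, and $\varphi=a\chi\zeta$. On $\operatorname{supp}\chi$,
$$\rho=\frac{1+a\zeta}{1+a\widehat K(\xi_0)\zeta}=1+a\big(1-\widehat K(\xi_0)\big)\zeta+O(a^2).$$
For $k\ge2$, (5) and (6) show that $\rho M_k$ equals, on this set, a constant of size $O(1/m)$ plus $O(a/m)$. Since $\int\chi\zeta$ decays faster than every power of $h$, we get $\mathbb EZ_k=o(a^2)$. Therefore
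$$\mathbb ET=\tfrac12a^2\int\chi\zeta^2+o(a^2)=a^2\big(\mathcal I(\chi)/4+o(1)\big),$$
and $\|T\|_2\ge ch^{2\beta}$. □

### 3.4 Proof of Theorem 4

We construct a random model in which the mere presence of a sample point is evidence that the integrand is positive there.

**The prior.** Define $h$ by $4Lnh^d=4^{-d}/6$. Let $\psi\ge0$ be smooth and supported in $[-1,1]^d$, with integer translates summing to 1. Let $\tilde\psi$ be smooth, with values in $[0,1]$, equal to 1 on $[-1,1]^d$ and supported in $(-2,2)^d$. Write $\psi_z=\psi(\cdot/h-z)$, and define $\tilde\psi_z$ likewise. For independent uniform signs $\sigma_z$, put
$$F=\sum_z(1+a\sigma_z)f_0\psi_z,\qquad f=\frac F{\int F},\qquad\varphi=a\chi\sum_z\sigma_z\tilde\psi_z.$$
Then $f\in\mathcal F$ and $\chi,\varphi\in\Phi_f$. The variable $\mathcal I(\varphi)$ is centered, with variance $O(a^2h^d)$. Since $\beta<d/2$, it follows that $\mathcal I(\varphi)=o_{\mathbb P}(a^2)$.

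**The posterior.** Given $\sigma$, draw i.i.d. labelled points $(X_i,z_i)_{i\ge1}$ with joint density $(1+a\sigma_z)f_0(x)\psi_z(x)/\int F$. Draw also a conditionally independent Poisson variable $N$ with mean $4n\int F$. Apply the rule to $X_1,\dots,X_n$, which are i.i.d. from $f$.

Let $\mathcal D=(N,(X_i,z_i)_{i\le N})$, and let $N_z$ be the number of labels equal to $z$ in $\mathcal D$. Put $\pi_z=4n\int f_0\psi_z\le4^{-d}/6$. The likelihood of $\mathcal D$ is proportional to
$$\prod_z(1+a\sigma_z)^{N_z}e^{-a\sigma_z\pi_z}.$$
So the signs remain independent given $\mathcal D$, with
$$\mathbb E[\sigma_z\mid\mathcal D]=\tanh(N_z\operatorname{artanh}a-a\pi_z).$$

This mean is always at least $-4^{-d}a/6$. When $N_z\ge1$, it is at least $\tanh(a/2)\ge a/3$. Moreover $\tilde\psi_{z_i}(X_i)=1$, and at most $4^d$ of the numbers $\tilde\psi_z(X_i)$ are nonzero. Hence
$$\mathbb E[\varphi(X_i)\mid\mathcal D]\ge a^2\chi(X_i)/6\qquad\text{for every }i\le N.\tag{9}$$

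**End of the proof.** Consider the $\mathcal D$-measurable event on which $N\ge n$, $\max_zN_z\le\log n$, the weights are nonnegative, and $\sum w_i\chi(X_i)\ge\mathcal I(\chi)/2$. Given $\sigma$, the $N_z$ are Poisson with means at most 1, and only $O(n)$ of these means are nonzero. Together with accuracy for the integrand $\chi$, this shows that the event has probability at least $1-\delta_0-o(1)$.

On this event, all posterior means lie in $[-1/2,1/2]$ for large $n$. The estimate $\sum w_i\varphi(X_i)$ is linear in the signs, and by (9) its conditional mean is at least $a^2\mathcal I(\chi)/12$. By (H), it reaches that mean with conditional probability at least an absolute constant $c_3$.

The error thus exceeds $a^2\mathcal I(\chi)/24$ with probability at least $c_3(1-\delta_0)-o(1)$. For $\delta_0=c_3/4$ and large $n$, this is larger than $\delta_0$. Hence $\Delta\ge a^2\mathcal I(\chi)/24=cn^{-2\beta/d}$. □

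## 4 APPLICATION TO COVARIATE SHIFT IN REGRESSION

The diagnostic proposed in [5, Section 4] estimates the risk of a predictor under a test density $\phi$, using data whose covariates have an unknown density $f$. Null-power kernels give it a Gaussian limit at low smoothness.

**Setting.** Fix the predictor, and let $\mathcal L_i$ be its loss on the $i$-th observation. Suppose that the pairs $(X_i,\mathcal L_i)$ are i.i.d., that the losses are bounded, and that $\phi$ is bounded and supported in $D$. Write $R(x)$ and $s^2(x)$ for the conditional mean and variance of the loss given the covariate.

**Corollary 1.** (Risk under covariate shift) *Suppose that $\beta>d/4$, $f\in\mathcal F$ and $\phi R\in\Phi_f$. Let $w_i$ be the weights of (1) for a null-power kernel of order $\ell>2\beta-1$ and $h=n^{-2/(4\beta+d)}$. Then*
$$\sqrt n\Big(\sum_{i:X_i\in D}w_i\phi(X_i)\mathcal L_i-\int\phi R\Big)\Longrightarrow\mathcal N\Big(0,\int_D\frac{\phi^2s^2}f\Big).$$

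*Proof.* By Theorem 1, $\sum w_i\phi(X_i)R(X_i)-\int\phi R=o_{\mathbb P}(n^{-1/2})$. By (3), $\max_{X_i\in D}|nw_if(X_i)-1|\to0$ in probability. Replacing $w_i$ by $1/(nf(X_i))$ in $\sqrt n\sum w_i\phi(X_i)(\mathcal L_i-R(X_i))$ therefore changes this sum by a conditionally centered term whose conditional variance tends to zero in probability. The central limit theorem completes the proof. □

The analogous limit theorem for real kernels in [6, Theorem 4] requires the smoothness of the density to exceed $d$.

## 5 CONCLUSION

For rules whose weights are nonnegative with high probability, the condition $\beta>d$ of [5] can be relaxed to exactly $\beta>d/2$ with deterministic real kernels. A complex phase in the kernel relaxes it to $\beta>d/4$, and no other choice of nonnegative weights goes further. The lower bounds do not cover rules with signed weights. For $\beta>d/4$, the rate $n^{-4\beta/(4\beta+d)}$ is shown to be optimal for fixed kernels with bandwidths in (2), and not among all positive rules.

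## References

[1] R. Azaïs, B. Delyon, and F. Portier. Integral estimation based on Markovian design. *Adv. Appl. Probab.*, 50, 2018.

[2] P. J. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 50, 1988.

[3] L. Birgé and P. Massart. Estimation of integral functionals of a density. *Ann. Statist.*, 23, 1995.

[4] M. D. Cattaneo, R. K. Crump, and M. Jansson. Generalized jackknife estimators of weighted average derivatives. *J. Amer. Statist. Assoc.*, 108, 2013.

[5] S. Clémençon and F. Portier. Beating Monte Carlo integration: a nonasymptotic study of kernel smoothing methods. In *Proceedings of AISTATS*, PMLR 84, 2018.

[6] B. Delyon and F. Portier. Integral approximation by kernel smoothing. *Bernoulli*, 22(4):2177–2208, 2016.

[7] E. Giné and R. Nickl. A simple adaptive estimator of the integrated square of a density. *Bernoulli*, 14, 2008.

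[8] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[9] Y. Han, J. Jiao, T. Weissman, and Y. Wu. Optimal rates of entropy estimation over Lipschitz balls. *Ann. Statist.*, 48, 2020. arXiv:1711.02141.

[10] H. Holzmann and A. Meister. Multivariate root-n-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv:2407.08494, 2024.

[11] D. Krieg and M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. *IMA J. Numer. Anal.*, 44, 2024.

[12] R. Leluc, F. Portier, J. Segers, and A. Zhuman. Speeding up Monte Carlo integration: control neighbors for optimal convergence. *Bernoulli*, 31, 2025.

[13] W. K. Newey, F. Hsieh, and J. M. Robins. Twicing kernels and a small bias property of semiparametric estimators. *Econometrica*, 72, 2004.

[14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

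[15] J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. Semiparametric minimax rates. *Electron. J. Stat.*, 3, 2009.

[16] L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*, 18, 1989.
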